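# A Critical Firing Rate for Neural Computation with Binary Firing Correlations

Claude

*Autonomous unpublished manuscript*

## Abstract

In Maass's model for computing with firing rates and firing correlations, every set of neurons has its own correlation variable. Thus $n$ neurons appear to hold exponentially many bits. We ask how many bits remain if these variables must be the correlations of an actual joint distribution of spikes. Let each neuron fire with probability $r$, and let every set of neurons fire together either at chance level or at $\theta$ times chance level.

We prove that for every $\theta<1$ there is a phase transition at the same rate $r=1/3$. At each lower rate the correlations hold at least $1.2^n$ bits. At each higher rate they hold only polynomially many. For $\theta>1$ they hold only polynomially many at every fixed rate. As a consequence, inner product mod 2 needs $\Theta(\log n)$ complex threshold gates with realizable correlations if $r<1/3$, but $\Omega(n/\log n)$ if $r>1/3$.

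## 1 Introduction

The networks of *complex gates* in [Maass, 2000] compute with a firing rate $o(u)$ for each neuron $u$ and a correlation variable $c(S)$ for each set $S$ of neurons. Equation (2.3) of that article interprets $c(S)$ as the probability that all neurons in $S$ fire in a short time window, divided by the product of their individual firing probabilities. Maass then deliberately passes to a more abstract reading, in which the $c(S)$ can be set freely. This allows, for example, a linear number of neurons with constant firing rates to compute CLIQUE.

Joint firing probabilities cannot be set freely. We therefore ask how much survives if the interpretation is taken literally. Let $r$ be the firing probability of a neuron. We consider binary correlation variables, as threshold gates produce them. One of the two values is $1$, the value on single neurons. We call the other value $\theta$. Complex threshold gates have $\theta=0$. Values $\theta>1$ describe a code based on excess synchrony.

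We obtain the following bounds on the number of bits in the correlations of $n$ neurons, for fixed $r,\theta$ and large $n$.

| | $r<1/3$ | $r=1/3$ | $r>1/3$ |
|---|---|---|---|
| $\theta=0$ | $\ge 1.2^n$ | $\ge\lfloor n^2/4\rfloor$ | $\Theta(n\log n)$ up to $r=1/2$, then $0$ |
| $0<\theta<1$ | $\ge 1.2^n$ | $2^{\Omega(n)}$ | $n^{O(1)}$ |
| $\theta>1$ | $n^{O(1)}$ | $n^{O(1)}$ | $n^{O(1)}$ |

This decides between polynomial and exponential growth everywhere except at the single point $\theta=0$, $r=1/3$, which we leave open. The critical rate is the same however weak the suppression of joint firing is. The transition is discontinuous, since the base of the exponential stays away from $1$ as $r$ approaches $1/3$ from below.

The closest earlier work concerns the case $\theta=0$. If joint firing is prevented only by mutually exclusive pairs, the distribution is the extremal example for the Lovász Local Lemma ([Shearer, 1985], [Scott, Sokal, 2005]). Arbitrary families of exclusive sets are treated by means of Möbius polynomials in [Abbes, 2025]. Zeros of the corresponding hypergraph polynomials are studied under degree restrictions in [Galvin et al., 2024]. These works ask for which parameters a given structure is feasible, or its polynomial nonzero. We know of no earlier count of the structures that are feasible at a given rate.

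The transition is invisible in Shearer's setting. At any fixed rate a neuron lies in boundedly many exclusive pairs (see (P2) in section 4), so pairs account for only $O(n\log n)$ bits.

Section 2 contains the definitions. Section 3 gives the constructions, and section 4 the upper bounds. In section 5 we derive the consequences for multilayer networks, and section 6 concludes.

## 2 Definition of the Model

Let $V$ be a finite set of neurons, and let $0<r<1$. A function $c:2^V\to[0,\infty)$ with $c(\emptyset)=1$ is *realizable at rate $r$* if there is a random set $X\subseteq V$ with

$$\Pr[S\subseteq X]=c(S)\,r^{|S|}\qquad\text{for all }S\subseteq V .$$

By inclusion-exclusion this is equivalent to

$$P_c(F):=\sum_{F\subseteq S\subseteq V}(-r)^{|S\setminus F|}\,c(S)\ \ge\ 0\qquad\text{for all }F\subseteq V, \tag{2.1}$$

since $\Pr[X=F]$ must equal $r^{|F|}P_c(F)$. Realizability is preserved by restriction to a subset of $V$. It is also preserved when rates are lowered, because one can delete spikes independently. Hence our upper bounds also cover unequal rates that are all at least $r$, and our constructions cover rates that are all at most $r$.

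Fix $\theta\ge0$ with $\theta\ne1$. A *pattern* is a function $c:2^V\to\{1,\theta\}$ with $c(S)=1$ for $|S|\le1$. The *capacity* $B_{\theta,r}(n)$ is the binary logarithm of the number of patterns on $[n]=\{1,\dots,n\}$ that are realizable at rate $r$. Constants may depend on $r$ and $\theta$ throughout. We write $S+x$ and $S-x$ for $S\cup\{x\}$ and $S\setminus\{x\}$.

A *complex* is a nonempty family $\Delta\subseteq 2^V$ that is closed under subsets. Every realizable $\{0,1\}$-valued function is the indicator $1_\Delta$ of a complex. We call $\Delta$ realizable if $1_\Delta$ is, and write $P_\Delta$ for $P_{1_\Delta}$. An *exclusion* of $\Delta$ is a minimal set that is not in $\Delta$.

For $\{x\}\in\Delta$ let $\Delta/x=\{S\subseteq V-x: S+x\in\Delta\}$. If $\Delta$ is realizable then so is $\Delta/x$, by conditioning on $x\in X$. The exclusions of $\Delta/x$ are the minimal sets of the form $E-x$, where $E$ is an exclusion of $\Delta$. In particular, $E-x$ is one of them whenever $x\in E$.

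Finally, suppose that $\Delta$ is realizable and contains all singletons, and let $0\le\theta<1$. Mixing with independent firing shows that

$$c=\theta+(1-\theta)1_\Delta \tag{2.2}$$

is a realizable pattern.

## 3 The Capacity at Low Firing Rates

**Theorem 3.1** *Let $r<1/3$. For all large $m$ there are a complex on $6m$ neurons and at least $3^m/2$ maximal members of it, each of size $5m$, such that deleting any of these members, in any combination, leaves a realizable complex.*

*Hence $B_{\theta,r}(n)\ge1.2^n$ for $0\le\theta<1$ and all large $n$.*

**Proof:** Divide the neurons into $m$ groups of six. Let $\Delta_0$ consist of the sets that omit at least one neuron from every group. Its maximal members $T_a$ are indexed by the words $a\in[6]^m$ that name the omitted neurons.

Consider $F\in\Delta_0$. Let $L_i$ be the set omitted by $F$ from group $i$, and let $j_i=|L_i|$. With $z=(1-r)/r$ we have

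$$P_{\Delta_0}(F)=\prod_i\bigl((1-r)^{j_i}-(-r)^{j_i}\bigr)=\prod_i r^{j_i-1}\rho_{j_i},\qquad \rho_j:=\frac{z^j-(-1)^j}{z+1}.$$

We have $T_a\supseteq F$ exactly if $a$ lies in the *box* $L=L_1\times\dots\times L_m$. Deleting such a $T_a$ changes $P(F)$ by $\pm\prod_i r^{j_i-1}$. For $F\notin\Delta_0$ we always have $P(F)=0$. By (2.1) it therefore suffices to find a code $K\subseteq[6]^m$ of size at least $3^m/2$ with

$$|K\cap L|\le\prod_i\rho_{j_i}\qquad\text{for every box }L. \tag{3.1}$$

Since $z>2$, we have $\rho_1=1$, $\rho_2=z-1>1$ and $\rho_3=z^2-z+1\ge3$. The recursion $\rho_{j+1}=z\rho_j+(-1)^j$ then gives $\rho_j\ge j$ for $j\ge3$. Put $\eta=\min(z-1,2)>1$, so that $\rho_j\ge\eta j/2$ for $j\ge2$. If $d$ is the number of $i$ with $j_i\ge2$, the right side of (3.1) is at least $\eta^d u$, where $u=2^{-d}|L|\ge1$.

We use a random code, as in zero-error list decoding [Elias, 1988]. Select each word independently with probability $2^{-m}$, and put $d_0=\lceil\log_\eta(8m)\rceil$. The expected number of selected words in $L$ is at most $u$. For $d\ge d_0$, the Chernoff bound shows that there are $\eta^du$ or more with probability at most

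$$(e/\eta^d)^{\eta^du}\le2^{-8m}.$$

There are fewer than $2^{6m}$ boxes. So with probability tending to $1$, all boxes with $d\ge d_0$ satisfy (3.1).

Now discard each selected word that has another selected word at Hamming distance less than $d_0$. A box with $d<d_0$ then contains at most one word. The number of selected words is concentrated at $3^m$, and the expected number discarded is at most $3^m2^{-m}(6m)^{d_0}=o(3^m)$. Thus $K$ exists.

The bound on the capacity follows from (2.2) and $1.2^6<3$. Up to five remaining neurons fire independently of the rest. ∎

**Remark 3.2** For $\theta=0$ the base of the exponential stays below $2$ at every fixed rate. Each maximal member $F$ of a realizable $\Delta$ has $P_\Delta(F)=1$, and

$$\sum_FP_\Delta(F)=\sum_{S\in\Delta}(1-r)^{|S|}\le(2-r)^n.$$

Hence $B_{0,r}(n)\le n(2-r)^n$.

At the critical rate we have $\rho_2=1$, and (3.1) fails for every code with two words. Other constructions are still available.

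**Theorem 3.3** *For $0<\theta<1$ one has $B_{\theta,1/3}(n)=2^{\Omega(n)}$. Furthermore $B_{0,1/3}(n)\ge\lfloor n^2/4\rfloor$ for $n\ge6$.*

**Proof:** For the first claim we keep the previous notation, with $r=1/3$. A random word agrees with a given word in more than $m/4$ places with exponentially small probability. A greedy choice therefore gives a code $K$ with $2^{\Omega(m)}\le|K|\le1.1^m$ in which distinct words agree in at most $m/4$ places.

Let $\Delta$ arise from $\Delta_0$ by deleting any of the $T_a$ with $a\in K$, and let $F\in\Delta_0$. If the box of $F$ contains at most one codeword, then $P_\Delta(F)\ge0$, because all $\rho_j\ge1$. Otherwise at most $m/4$ of the $j_i$ equal $1$, and

$$\frac{-P_\Delta(F)}{(2/3)^{\sum j_i}}\le|K|\prod_i(3\cdot2^{-j_i})\le\bigl(1.1\cdot\tfrac34\cdot2^{1/4}\bigr)^m\le0.99^m .$$

The denominator is $P(F)$ for the constant function $1$. Hence the pattern (2.2) satisfies (2.1) for large $m$.

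For the second claim split $[n]$ into sets $I$ and $J$ of sizes $\lceil n/2\rceil$ and $\lfloor n/2\rfloor$. Choose $N_v\subseteq J$ arbitrarily for each $v\in I$. Let $\Delta$ consist of the sets that contain neither $I$ nor any $(I-v)\cup N_v$. Different choices give different complexes, and all of them contain all singletons.

A set $S\notin\Delta$ either contains $I$, or has $I\setminus S=\{v\}$ and $N_v\subseteq S$ for some $v$. Summing over these disjoint cases gives, with $j=|I\setminus F|$,

$$\frac{P_\Delta(F)}{(2/3)^{n-|F|}}=1-\Bigl(-\frac12\Bigr)^j\Bigl(1-3\sum_{v\in I\setminus F}\bigl(-\tfrac12\bigr)^{|N_v\setminus F|}\Bigr).$$

The subtracted term is at most $2^{-j}(1+3j/2)$ for even $j$, and at most $2^{-j}(3j-1)$ for odd $j$. Both bounds are at most $1$. ∎

## 4 The Capacity at High Firing Rates and with Excess Synchrony

We first determine the structure of the patterns with $\theta=0$. This structure will then be used locally to bound the capacity for $0<\theta<1$.

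**Theorem 4.1** *Let $r>1/3$. In a realizable complex every exclusion intersects at most one other exclusion.*

*Hence $B_{0,r}(n)=\Theta(n\log n)$ for $1/3<r\le1/2$. For $r>1/2$ one has $B_{0,r}(n)=0$.*

**Proof:** Call three distinct exclusions a *linked triple* if one of them meets both others.

A linked triple cannot consist of three pairs. Indeed, restrict the complex to the three or four neurons that the pairs cover. For three neurons we get $P(\emptyset)=1-3r<0$. For four neurons, at most three pairs belong to the complex and the whole set does not, so

$$P(\emptyset)\le1-4r+3r^2=(1-r)(1-3r)<0 .$$

Suppose that some realizable $\Delta$ has a linked triple, and take $|V|$ minimal. Then

(i) every linked triple covers $V$, and

(ii) no $\Delta/x$ has a linked triple.

By (i) all singletons lie in $\Delta$, and the intersection graph of the exclusions is connected.

*Step 1: Two exclusions share at most one neuron.* Suppose that $A\neq B$ share $x\ne y$. Then $|A|,|B|\ge3$. The sets $A-x$ and $B-x$ are intersecting exclusions of $\Delta/x$, so by (ii) all other exclusions of $\Delta/x$ avoid $A\cup B$.

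Let $C$ be any third exclusion of $\Delta$ that meets $A\cup B$. One exists by connectedness. Since $C-x$ contains an exclusion of $\Delta/x$, one of the following holds.

- $C$ contains $A-x$ or $B-x$. Then $y\in C$ and $x\notin C$.
- $C$ contains an exclusion $D$ of $\Delta/x$ that avoids $A\cup B$. Then $D\subsetneq C$, so $D+x$ is an exclusion of $\Delta$.

The same alternatives hold with $x$ and $y$ exchanged, and the first cannot hold for both $x$ and $y$. We may therefore assume that $D+x$ is an exclusion.

Apply the alternatives for $y$ to the exclusion $D+x$. It has only one neuron in $A\cup B$, so the first alternative fails. We obtain an exclusion $D'+y$ with $D'\subseteq D$. Now $A$, $D+x$, $D'+y$ form a linked triple that misses $B\setminus A$, contrary to (i).

By Step 1, an exclusion $A$ with $x\notin A$ remains an exclusion of $\Delta/x$ unless some pair $\{x,a'\}$ with $a'\in A$ is an exclusion of $\Delta$.

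*Step 2: An exclusion $B$ with $|B|\ge3$ meets at most one other.* Suppose that it meets $A$ in $a$ and $C$ in $b$, where $A\neq C$ and possibly $a=b$. Choose $x\in B\setminus\{a,b\}$. By (ii), one of $A,C$ is not an exclusion of $\Delta/x$. Say that this is $A$. Then there is an exclusion $D=\{x,a'\}$ with $a'\in A\setminus B$.

By (i) for the triple $A,B,D$ we have $C\subseteq A\cup B$. Step 1 now gives $C=\{b,a''\}$ with $a''\in A\setminus B$ and $b\ne a$. By (i) for the triples $B,C,D$ and $A,C,D$ we get $A=\{a,a',a''\}$ and $B=\{a,b,x\}$.

If $a'=a''$, then $A,C,D$ form a linked triple of pairs. Otherwise $\{a',a''\}$, $\{a'',b\}$, $\{b,x\}$ form a linked triple in $\Delta/a$. Both are impossible.

*Step 3.* Take any linked triple. It has a member $B$ with $|B|\ge3$. By Step 2 we can write it as $B,A,C$, where $A$ meets both others and $B$ meets no exclusion except $A$. A neuron $x\in B\setminus A$ lies in no other exclusion. Hence $B-x$, $A$, $C$ form a linked triple in $\Delta/x$, contrary to (ii). This proves the first claim.

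Each neuron thus lies in at most two exclusions, which leaves at most $(2n+1)^{2n}$ complexes. Conversely, for $r\le1/2$ any family of disjoint pairs can serve as the exclusions, since the pairs can fire independently of each other. This gives $2^{\Omega(n\log n)}$ patterns.

Finally, conditioning on the firing of all but two neurons of an exclusion yields two disjoint events of probability $r$. For $r>1/2$ this is impossible. ∎

For $\theta>0$ a realizable pattern need not be monotone, and need not arise from a realizable complex by (2.2). The next result therefore requires a further argument.

**Theorem 4.2** *Assume that $\theta>1$, or that $0<\theta<1$ and $r>1/3$. Then $B_{\theta,r}(n)=n^{O(1)}$.*

We begin with four properties that every realizable pattern $c$ has, for any fixed $r$ and $\theta$. Let $a<b$ be the two values $1$ and $\theta$. Call $Z$ *low* if $c(Z)=a$, and *high* if $c(Z)=b$. A neuron $y\notin Z$ is *blocked at $Z$* if $Z$ is high and $Z+y$ is low. The letter $k$ denotes a sufficiently large constant.

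For disjoint sets $Z$ and $Y\ne\emptyset$ put

$$N=\frac{|X\cap Y|}{r|Y|},\qquad M_j(Z)=r^{-|Z|}\,\mathbf E\bigl[1_{Z\subseteq X}\,N^j\bigr].$$

Then $M_0(Z)=c(Z)$, the number $M_1(Z)$ is the average of $c(Z+y)$ over $y\in Y$, and

$$M_2(Z)=\frac1{|Y|^2}\sum_{y\ne y'\in Y}c(Z+y+y')+\frac{M_1(Z)}{r|Y|}. \tag{4.1}$$

**(P1)** *If $Z$ is low, then $Z+y$ is high for at most $k$ neurons $y$.*

Let $Y$ be the set of these neurons. The Cauchy-Schwarz inequality $M_1^2\le M_0M_2$ gives $b^2\le ab\,(1+1/(r|Y|))$. Hence $|Y|\le a/(r(b-a))$.

The following lemma finds a realizable complex near every set at which many neurons are blocked.

**Lemma 4.3** *For each $w$ there is a constant $m(w)$ with the following property. Let $Z,W,Y$ be disjoint, with $|W|\le w$ and $|Y|\ge m(w)$. Suppose that for each $G\subseteq W$ the value $c((Z\cup G)+y)$ is the same for all $y\in Y$. Then*

$$\Gamma=\{G\subseteq W:\ \text{the neurons of }Y\text{ are blocked at }Z\cup G\}$$

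*is empty or is a complex on $W$ that is realizable at rate $r$.*

**Proof:** Fix $G\subseteq W$. Put $Z'=Z\cup G$ and

$$D(G)=M_0(Z')-2M_1(Z')+M_2(Z')=r^{-|Z'|}\,\mathbf E\bigl[1_{Z'\subseteq X}(1-N)^2\bigr].$$

Let $h$ be the common value of $c(Z'+y)$. For large $|Y|$, (P1) gives $h\le c(Z')$. So $c(Z')-h=(b-a)1_\Gamma(G)$.

For each $y$, (P1) also gives $c(Z'+y+y')\le h$ for all but boundedly many $y'$. By (4.1), $M_2(Z')\le h+O(1/|Y|)$. In the other direction we have $D(G)\ge0$, and also $M_2(Z')\ge a$, where $a=h$ if $G\in\Gamma$. Together these bounds show that

$$D(G)=(b-a)1_\Gamma(G)+O(1/|Y|).$$

For $F\subseteq W$, inclusion-exclusion yields

$$\sum_{F\subseteq G\subseteq W}(-r)^{|G\setminus F|}D(G)=r^{-|Z|-|F|}\,\mathbf E\bigl[1_{Z\subseteq X}\,1_{X\cap W=F}\,(1-N)^2\bigr]\ge0 .$$

Hence $P_\Gamma(F)\ge-O(2^w/|Y|)$. For fixed $r$ and $w$ there are only finitely many possible values of $P_\Gamma(F)$. So $P_\Gamma(F)\ge0$ once $|Y|$ is large.

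Thus $r^{|G|}1_\Gamma(G)$ is the mass that a nonnegative measure gives to the supersets of $G$. In particular $\Gamma$ is closed under subsets, and (2.1) applies. ∎

**(P2)** *For any $Z$ and $x\notin Z$, at most $k$ neurons are blocked at $Z+x$ but not at $Z$.*

Otherwise at least half of these neurons $y$ have the same value $c(Z+y)$. Lemma 4.3 with $W=\{x\}$ then gives $\Gamma=\{\{x\}\}$, which is not a complex. We now fix $k$ so that (P1) and (P2) hold.

**(P3)** *If more than $k^2$ neurons are blocked at $S$, then all subsets of $S$ are high.*

Otherwise let $Z$ be a maximal low subset of $S$. By (P1), $|S\setminus Z|\le k$. No neuron is blocked at $Z$, so by (P2) at most $k^2$ are blocked at $S$.

**(P4)** *Suppose that all subsets of $S$ are high. Let $Z\subseteq S$, and let $W$ be disjoint from $S$ with $1\le|W|\le w$. Then there is a set $Z^*$ with $Z\subseteq Z^*\subseteq S$ and $|S\setminus Z^*|\le2^wkw$ such that $c(Z^*\cup G)=c(Z\cup G)$ for all $G\subseteq W$.*

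Take $Z^*$ between $Z$ and $S$ maximal subject to these equations. Adding any $u\in S\setminus Z^*$ changes some value $c(Z^*\cup G)$. If this value is low, it is changed by at most $k$ neurons $u$, by (P1). If it is high, then $u$ is blocked at $Z^*\cup G$. But $u$ is not blocked at $Z^*$, since $Z^*+u\subseteq S$. By (P2) there are at most $kw$ such $u$. Summing over $G$ proves (P4).

**Proof of Theorem 4.2:** *The case $\theta>1$.* The empty set is low. By (P3), at most $k^2$ neurons are blocked at any set.

Let $S$ be a maximal set on which two realizable patterns differ. The patterns agree on every $S+y$ with $y\notin S$. At most $k$ of these sets are high, because $S$ is low in one pattern. At most $k^2$ are low, because $S$ is high in the other. So a realizable pattern is determined by its values on the $n^{O(1)}$ sets that omit at most $k+k^2$ neurons. This last step follows the counting of low-sensitivity functions in [Gopalan et al., 2016].

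*The case $0<\theta<1$, $r>1/3$.* Fix a realizable pattern on $[n-1]$. We construct a family of $n^{O(1)}$ test sets such that any two distinct realizable extensions to $[n]$ differ on a test set. This gives $B_{\theta,r}(n)\le B_{\theta,r}(n-1)+n^{O(1)}$, which suffices. Each test set will be recovered by a greedy scan from a bounded amount of data, in the spirit of [Kleitman, Winston, 1982].

Write $A\prec S$ if the least element of the symmetric difference of $A$ and $S$ lies in $A$. This is a linear order in which proper supersets come earlier. We write $S_{<y}$, $S_{\le y}$ and $S_{>y}$ for the corresponding parts of $S$.

Let $c\ne c'$ be realizable extensions, and let $S$ be the first set on which they differ. Then $n\in S$. We may assume that $S$ is high for $c$ and low for $c'$. Unless stated otherwise, the words high, low and blocked refer to $c$. Put $U=[n]\setminus S$, and define the constants

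$$\ell=10k+4,\qquad t=\ell+k,\qquad q=2^{t+1}k(t+1).$$

We include among the test sets all sets that omit at most $n_0$ neurons, where $n_0$ is a sufficiently large constant. So we may assume that $|U|>n_0$.

For $y\in U$ the two patterns agree on $S+y$. By (P1) for $c'$, all but $k$ neurons of $U$ are blocked at $S$. By (P3), all subsets of $S$ are high. By (P2),

$$\text{all but }k(q+1)\text{ neurons of }U\text{ are blocked at }S\setminus Q,\quad\text{for every }Q\subseteq S\text{ with }|Q|\le q. \tag{4.2}$$

Call $y\in U$ *exchangeable* if there is a set $Q_y\subseteq S_{>y}$ with $|Q_y|\le q$ such that at least $0.8|U|$ neurons of $U$ are blocked at $(S\setminus Q_y)+y$.

*Claim 1. At most three neurons are exchangeable.*

Suppose that there are four. Let $W$ consist of $n$, these four neurons, and the elements of their sets $Q_y$. Then $|W|\le4q+5$. Put $Z=S\setminus W$ and $R=S\cap W$.

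At least $0.2|U|-k-4$ neurons of $U\setminus W$ are blocked at $S$ and at all four sets $(S\setminus Q_y)+y$. Since $n_0$ is large, the pigeonhole principle gives a set $Y$ of them that satisfies the hypothesis of Lemma 4.3 for both $c$ and $c'$. Let $\Gamma$ and $\Gamma'$ be the resulting families. They agree on every $G$ with $n\notin G$, and on every $G$ with $Z\cup G\prec S$.

We have $R\in\Gamma$ and $R\notin\Gamma'$, while $R-n$ lies in both. So both are realizable complexes, and $\Gamma'$ has an exclusion $E$ with $n\in E\subseteq R$.

For each of the four neurons $y$, shrink $Q_y$ to a minimal set with $(R\setminus Q_y)+y\in\Gamma$. Since $(S\setminus Q_y)+y\prec S$, we also have $(R\setminus Q_y)+y\in\Gamma'$. Hence $Q_y$ contains some $x\in E$. By minimality, $(R\setminus Q_y)+y+x$ contains an exclusion $E_y$ of $\Gamma$. This exclusion contains $x$. It also contains $y$, because $R\in\Gamma$.

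The four sets $E_y$ are distinct, as $E_y\setminus R=\{y\}$. By Theorem 4.1 for $\Gamma$, at most two of them contain $n$. Those that avoid $n$ are also exclusions of $\Gamma'$. They differ from $E$ and meet $E$. By Theorem 4.1 for $\Gamma'$ there is at most one of these. This contradiction proves Claim 1.

Let $Y_0$ consist of the $t$ smallest elements of $U$, and let $i=\max Y_0$.

*Claim 2. If $S_{\le i}\subseteq Z\subseteq S$, then fewer than $\ell$ neurons of $Y_0$ fail to be blocked at $Z$.*

Otherwise there is a set $W\subseteq Y_0$ of size $\ell$ with $Z+y$ high for all $y\in W$. Take $Z^*$ from (P4). Then $S\setminus Z^*$ is a subset of $S_{>i}$ of size at most $q$, and $Z^*+y$ is high for all $y\in W$.

By (4.2), at least $0.9|U|$ neurons $y'\in U\setminus W$ are blocked at $Z^*$. By (P1), each of them makes $Z^*+y'+y$ high for at most $k$ neurons $y\in W$. So there are at most $k|U|$ such pairs $(y',y)$, and at most $10k$ neurons $y$ occur in more than $0.1|U|$ of them. The other neurons of $W$ are exchangeable. There are at least four, contrary to Claim 1.

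*Claim 3. Let $y\in U$ with $y>i$. If fewer than $\ell$ neurons of $Y_0$ fail to be blocked at $S_{<y}+y$, then $y$ is exchangeable.*

Apply (P4) with $Z=S_{<y}$ and $W=Y_0+y$, and put $T=Z^*+y$. More than $t-\ell=k$ neurons of $Y_0$ are blocked at $T$.

Suppose that $y'\in U\setminus W$ is blocked at $Z^*$ but not at $T$. Then $Z^*+y'$ is low and $T+y'$ is high. By (P2), at most $k$ neurons are blocked at $T+y'$. So for some $y_0\in Y_0$ the set $T+y_0$ is low and $T+y_0+y'$ is high. By (P1) there are at most $tk$ such $y'$.

With (4.2) it follows that all but $k(q+1)+tk+t+1$ neurons of $U$ are blocked at $T$. Since $S\setminus Z^*$ is a subset of $S_{>y}$ of size at most $q$, this proves Claim 3.

We can now recover $S$ from $Y_0$ and the list of exchangeable neurons. First, $S_{\le i}=[i]\setminus Y_0$ and $n\in S$. Next, scan $y=i+1,\dots,n-1$. By Claims 2 and 3, we have $y\in S$ if and only if $y$ is not on the list and fewer than $\ell$ neurons of $Y_0$ fail to be blocked at $S_{<y}+y$.

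This test uses only the fixed pattern on $[n-1]$. Running the scan for all $O(n^{t+3})$ choices of $Y_0$ and of a list of at most three neurons produces the remaining test sets. ∎

## 5 Multilayer Computations with Realizable Correlations

We consider layered networks of the kind constructed in section 4 of [Maass, 2000]. The input bits are given as firing rates, and there are no correlation variables for input neurons. The gates form layers $V_1,\dots,V_d$, and the last layer is a single output gate.

Each gate $v$ has an output $o(v)\in\{0,1\}$. Each set $T\subseteq V_j$ with $|T|\ge2$ has a variable $c(T)\in\{\theta,1\}$, and $c(T)=1$ for $|T|\le1$. The value of each output and each variable is selected by a linear inequality with arbitrary real weights. Its arguments are the input bits and the quantities $c(S)\prod_{u\in S}o(u)$, where $S$ is a subset of an earlier layer. For $\theta=0$ these are Maass's complex threshold gates.

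The network is *realizable at rate $r$* if, for every input and every layer, the restriction of $c$ to the gates with $o(v)=1$ is realizable at rate $r$. Thus gate $v$ fires with probability $r\cdot o(v)$, and $c$ describes the true correlations in its layer.

Let $\mathrm{IP}_n(x,y)=\sum_{i=1}^n x_iy_i \bmod 2$.

**Theorem 5.1** *Let $\theta<1$ and $r<1/3$. Then every threshold circuit of depth $d$ with $s\ge2$ gates can be simulated by a realizable network with $O(d\log s)$ gates, in which all hidden gates have constant firing rates. In particular $O(\log n)$ gates suffice for $\mathrm{IP}_n$, and this order is optimal.*

*If instead $r>1/3$ or $\theta>1$, then every realizable network for $\mathrm{IP}_n$, of any depth, has $n^{\Omega(1)}$ gates. For $\theta=0$ and $r>1/3$ it has $\Omega(n/\log n)$ gates.*

**Proof:** For the simulation, replace each hidden level of the circuit by a layer of $6m$ gates with constant output $1$. Here $m=O(\log s)$ is chosen so that Theorem 3.1 provides at least $s$ maximal members that can be deleted freely. Assign one such member $T$ to each circuit gate on the level. Let $c(T)$ be $1$ if that gate outputs $1$, and $\theta$ otherwise. All other variables of the layer have the constant values given by (2.2).

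The simulated output $(c(T)-\theta)/(1-\theta)$ is affine in $c(T)$, so later layers can use it in their inequalities. Theorem 3.1 guarantees realizability for every input. The function $\mathrm{IP}_n$ has threshold circuits of depth $3$ and size $O(n)$, which gives the upper bound.

For the lower bounds, define the *state* of a network on an input as follows. For each layer it lists the set of gates with output $1$ and the pattern on that set. Evaluate these data layer by layer. Given the previous answers, each step tests a linear inequality in the input bits. We obtain a linear decision tree whose reachable leaves correspond to the states.

Any such tree for $\mathrm{IP}_n$ has at least $2^{n/2}$ reachable leaves. We recall the rectangle argument for this (cf. [Gröger, Turán, 1991], [Turán, Vatan, 1997]). Consider a test $\alpha(x)+\beta(y)\ge0$ on a set $A\times A'$ with $|A|=|A'|=p$. Sort $A$ by increasing $\alpha$ and $A'$ by increasing $\beta$. If the test fails at exactly $j$ diagonal positions, then it fails on the first $j\times j$ square and holds on the last $(p-j)\times(p-j)$ square.

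Starting from $p=2^n$, we thus assign squares to the leaves whose side lengths sum to $2^n$. The function $\mathrm{IP}_n$ is constant on each square. The matrix $((-1)^{\mathrm{IP}_n(x,y)})$ has operator norm $2^{n/2}$, so each side length is at most $2^{n/2}$. This proves the bound on the number of leaves.

Now let the network have $g$ gates. It has at most $2^g$ binary variables, so $2^g\ge n/2$ at every rate. If $r>1/3$ or $\theta>1$, Theorems 4.1 and 4.2 bound the logarithm of the number of states by $g^{O(1)}$, and by $O(g\log g)$ if $\theta=0$. This logarithm is at least $n/2$. ∎

**Remark 5.2** The bound $\Omega(n/\log n)$ is optimal up to the logarithm. The universal network of linear size in Theorem 4.1 of [Maass, 2000] can be run with all $c(T)=1$, and is then realizable at every rate.

CLIQUE on $n$ vertices has a threshold circuit of depth $2$ and size at most $2^n$. By Theorem 5.1, for $\theta<1$ it is computed by $O(n)$ gates with constant hidden firing rates and realizable correlations at every fixed rate below $1/3$. So the conclusion of Remark 4.3 in [Maass, 2000] holds in this range under the literal interpretation as well.

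## 6 Conclusions

Exponentially many independent binary correlation variables are consistent with a joint distribution of spikes at a fixed firing rate. This requires that joint firing is suppressed rather than enhanced, and that the firing probability does not exceed $1/3$. For inner product mod 2, an arbitrarily small increase of the rate across $1/3$ raises the required number of gates exponentially.

Our upper bounds use the assumption that every set of neurons has one of two correlation values. They do not apply to analog correlation variables. Our constructions show that the required distributions exist, but not that a biological mechanism can generate them or read them out efficiently.

Two questions remain. Is $B_{0,1/3}(n)$ polynomial? And does the polynomial bound above $1/3$ hold for every fixed finite set of correlation values?
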